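# The Price of Pure Periodicity under Slowly Recovering Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by promotion calendars in which a few slots are shared by many products that each need a long rest, we study purely periodic policies for bandits with recovering rewards. At most $K$ arms are pulled per time step, the mean reward of an arm is non-decreasing in its idle time, and a purely periodic policy gives each arm one fixed period. Such policies are known to lose an $O(1/\sqrt K)$ fraction of the optimal reward, which for fixed $K$ is a constant. We ask what they lose when recovery is slow, meaning that the fluid relaxation rests every arm for at least $m$ steps. We prove that the worst-case loss is $(Km)^{-1/2+o(1)}$ as $m\to\infty$, for every fixed $K$ and uniformly for $K\le m^{1/5}$. Earlier techniques give the exponent $1/3$. Our policy is computed in polynomial time and rounds periods to integers with small prime factors. The lower bound holds for all $K\le m$ and comes from a quantitative form of the Mirsky–Newman theorem. Under a standard conjecture on smooth numbers, we determine the exponent for all $K$. The planning guarantee extends to unknown rewards with $\widetilde O(N\sqrt T)$ regret for $N$ arms and $T$ steps.

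**Key words:** recovering rewards, purely periodic policies, smooth numbers

## 1. Introduction

In repeated promotion and recommendation, an item that has just been shown is often worth little until it has rested. Simchi-Levi et al. (2021) model this as a bandit problem in which up to $K$ of $N$ arms are pulled in each time step and the mean reward of an arm grows with its idle time. They propose *purely periodic policies*, which give each arm one period and one offset. Such a policy is easy to announce: every supplier is told a first date and a fixed interval. They show that these policies lose an $O(1/\sqrt K)$ fraction of a fluid upper bound, and that this rate is optimal up to a logarithmic factor.

Now consider a storefront with one featured slot that changes every hour, and a catalog in which each product should rest for at least a month. Here $K=1$, so the known guarantee is a constant ratio. Yet more than 700 products are in rotation, and none uses much of the capacity. The hard instances of Simchi-Levi et al. look quite different, since they contain arms that recover in a single step. This raises the question of the paper: *what does pure periodicity cost when every arm rests for at least $m$ steps?*

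The difficulty is that periods must be adjusted to fit together, and there is little room to adjust them. A period cannot safely be shortened, because the reward may vanish below a threshold. Nor can a few awkward arms be dropped or greatly slowed, because arms that use a negligible share of the capacity may earn a constant share of the reward.

Let $\Delta(K,m)$ denote the worst-case relative loss of the best purely periodic policy. Our contributions are as follows.

1. **A Planning Algorithm for Slow Recovery:** For $K\le m^{1/5}$, we construct a purely periodic policy with loss $(Km)^{-1/2+o(1)}$. The square-root law therefore holds with $K$ replaced by $Km$, the least number of arms needed to keep the slots busy. The algorithm rounds periods to smooth numbers, schedules the valuable arms exactly, and fills the remaining fragments of capacity with cheaper arms.

2. **A Matching Lower Bound:** For all $K\le m$, we show that $\Delta(K,m)\ge (Km)^{-1/2-o(1)}$. The comparison is with the true optimum, and the bound covers policies whose arms move between slots. We also give lower bounds for $K>m$. For $m^{1/5}<K<m^2$, our upper and lower bounds match only under a conjecture on smooth numbers.

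3. **An Online Guarantee:** When the recovery functions are unknown, the improved ratio is attained with $\widetilde O(N\sqrt T)$ regret.

### 1.1. Related Literature

**Bandits with Recovering Rewards:** Kleinberg and Immorlica (2018) study concave recovery, and Basu et al. (2019) study arms that are blocked after a pull. Sgall et al. (2009) give constant-factor approximations for a scheduling version of the latter problem. For general monotone recovery, Papadigenopoulos et al. (2022) obtain the ratio $1-K^Ke^{-K}/K!$ with a policy that is not purely periodic. That ratio and the ratios of Simchi-Levi et al. (2021) do not depend on $m$. To our knowledge, the dependence of the periodic loss on $m$ has not been studied.

**Periodic Scheduling:** The closest earlier bounds concern perfectly periodic schedules. Bar-Noy et al. (2002) and Brakerski et al. (2006) split slots along trees and obtain relative errors of the order of the cube root of the largest requested frequency. Their scaling idea also applies here. Round all periods up to multiples of $g$, at a loss of $g/m$, and regard the $K$ slots as $Kg$ slots on a slower clock. The theorem of Simchi-Levi et al. then loses a further $O((Kg)^{-1/2})$. For $K\le m^2$, the best $g$ gives $O((Km)^{-1/3})$, and this is the rate we improve.

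In pinwheel scheduling with minimum period $m$, density $1-3/\sqrt m$ is schedulable (Gąsieniec et al. 2024), and Fetik (2026) shows that the true deficit is $m^{-1+o(1)}$. That problem has no rewards and allows both irregular and early service, so these results do not give our bounds.

We borrow three scheduling ideas: packing periods that differ by powers of two (Holte et al. 1989, Simchi-Levi et al. 2021), splitting along trees, and rounding sorted items in consecutive groups (Fernandez de la Vega and Lueker 1981).

**Smooth Numbers and Covering Systems:** Our upper bound uses results of Heath-Brown (2018) and Friedlander and Lagarias (1987) on gaps between integers without large prime factors. Our lower bound extends the roots-of-unity argument of Mirsky, Newman, Davenport and Rado, which shows that the largest modulus in a nontrivial partition of the integers into residue classes occurs at least twice (see Newman 1971). The moment computation we add is in the spirit of Bourgain's (1989) bound for truncated divisor functions.

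## 2. Model and Assumptions

We use the model of Simchi-Levi et al. (2021). In each step $t=1,2,\dots$, at most $K$ of the arms in $[N]=\{1,\dots,N\}$ are pulled. All arms are regarded as pulled at time $0$. If arm $i$ was last pulled $d$ steps ago, its reward has mean $R_i(d)$, conditionally on the past.

**Assumption 1 (Monotonicity).** Each $R_i$ is non-decreasing.

**Assumption 2 (Boundedness and Finite-time Recovery).** Rewards lie in $[0,1]$, and there is a $d^{\max}$ such that each $R_i$ is constant on $d\ge d^{\max}$.

The value of $d^{\max}$ affects only running times. Ratios are unchanged by scaling, so our hard instances may use rewards larger than $1$.

## 3. Offline Planning Problem

### 3.1. Problem Statement

Suppose the functions $R_i$ are known. Let $\mathrm{OPT}$ be the lower limit, as $T\to\infty$, of the best expected reward over $T$ steps divided by $T$. We write the fluid bound as a linear program, following Papadigenopoulos et al. (2022):

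$$
\mathrm{UB}=\max_{z\ge0}\Big\{\sum_{i,d}\frac{R_i(d)}{d}z_{i,d}\ :\ \sum_{i,d}\frac{z_{i,d}}{d}\le K,\quad \sum_d z_{i,d}\le1\ \ \forall i\Big\}. \tag{1}
$$

Any schedule gives a feasible point, with $z_{i,d}$ the fraction of the horizon that arm $i$ spends in completed gaps of length $d$. Hence $\mathrm{OPT}\le\mathrm{UB}$.

**Definition 1 (Slow Recovery).** For a positive integer $m$, an instance is *$m$-slow* if (1) has an optimal solution with $z_{i,d}=0$ whenever $d<m$.

An instance is $m$-slow if all rewards vanish below $m$, or more generally if each $R_i(d)/d$ has a maximizer $d\ge m$. Instances with concave recovery can also be $m$-slow, when the pool is large enough that the fluid solution rests every arm that long.

### 3.2. Purely Periodic Policies and Their Price

**Definition 2 ($K$-PPP; Simchi-Levi et al. 2021).** A purely periodic policy assigns each arm a period $d_i\in\{1,2,\dots,\infty\}$ and an offset $t_i$. It pulls arm $i$ at the times $t\equiv t_i\pmod{d_i}$, and never if $d_i=\infty$. It is a *$K$-PPP* if it pulls at most $K$ arms in every step.

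The long-run reward of a $K$-PPP is $\sum_iR_i(d_i)/d_i$. Its *idle rate*, the average number of unused slots, is $K-\sum_i1/d_i$. Let $\mathrm{PER}$ be the supremum of the long-run reward over all $K$-PPPs, and define

$$
\Delta(K,m)=\sup\Big\{1-\frac{\mathrm{PER}}{\mathrm{OPT}}\ :\ m\text{-slow instances with }K\text{ slots and }\mathrm{OPT}>0\Big\}.
$$

The following example shows why the prime factors of the periods matter.

**Example 1.** Suppose a prime $p$ divides $d_i$ and no other finite period. Shift time by the least common multiple of $d_i/p$ and the other finite periods. This preserves the pulls of all other arms, and cyclically permutes the $p$ classes modulo $d_i$ that are congruent to $t_i$ modulo $d_i/p$. The other arms therefore use at most $K-1$ slots on all $p$ classes, while arm $i$ is pulled on only one. The idle rate is at least $(p-1)/d_i$.

## 4. Bounds and Policy Construction

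We first extract a target period for each arm. We then turn a grid of permitted periods into a $K$-PPP, and finally choose the grid. All proofs follow the references.

### 4.1. From the Fluid Bound to Target Periods

The first lemma is a form of the sparsity property in Simchi-Levi et al. (2021) and Papadigenopoulos et al. (2022).

**Lemma 1.** *For an $m$-slow instance, one can compute a set of arms $\mathcal I$ and integer targets $d_i^*\ge m$ such that*

$$
\sum_{i\in\mathcal I}\frac1{d_i^*}\le K+\frac1m,\qquad \sum_{i\in\mathcal I}\frac{R_i(d_i^*)}{d_i^*}\ge\mathrm{UB}.
$$

We assume $\mathrm{UB}>0$ and never pull arms outside $\mathcal I$.

### 4.2. Constructing a $K$-PPP

A *track* of period $a$ is a set $\{k\}\times(t+a\mathbb Z)$ with $k\in[K]$, that is, one slot once every $a$ steps. Its density is $1/a$, and it can be split into $n$ tracks of period $na$. Giving the arms pairwise disjoint tracks produces a $K$-PPP.

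**Definition 3 (Grid).** Let $g<m$ be a positive integer and let $0<\epsilon\le1$. An *$(\epsilon,g)$-grid* is a set $S\subset[m,3m]$ of multiples of $g$ that meets $[x,(1+\epsilon)x]$ for every real $x\in[m,2m)$.

For a multiple $a>g$ of $g$, let $p(a)$ be the largest prime factor of $a/g$, and call $a/p(a)$ the *parent* of $a$. Let $\mathcal A$ consist of the elements of $S$ and all their ancestors other than $g$. Put

$$
Z=\sum_{a\in\mathcal A}\big(p(a)-1\big),\qquad W=\sum_{a\in\mathcal A}\frac{p(a)-1}{a}.
$$

These quantities will bound the number and the total density of the fragments left by exact scheduling. Note that $|S|\le Z$.

#### Step 1: Rounding

Write $d_i^*=2^{\ell_i}x_i$ with an integer $\ell_i\ge0$ and $x_i\in[m,2m)$. Choose $s_i\in S\cap[x_i,(1+\epsilon)x_i]$. Arms with the same $s_i$ can share a track.

**Lemma 2.** *The set $\mathcal I$ can be partitioned into bundles $b$, whose arms have a common value $s_i=s_b$, with the following properties. Let $v_b=\sum_{i\in b}2^{-\ell_i}R_i(d_i^*)$.*

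*(i) Within any track of period $q\ge s_b$, the arms of $b$ can be given disjoint tracks that together earn at least $v_b/q$ per step.*

*(ii) $V:=\sum_bv_b/s_b\ge\mathrm{UB}/(1+\epsilon)$ and $\sum_b1/s_b\le K+(|S|+1)/m$.*

#### Step 2: Scheduling the Premium Bundles

Call a bundle *premium* if $v_b>2V/K$, and *ordinary* otherwise. Partition $[K]\times\mathbb Z$ into $Kg$ free tracks of period $g$. Each premium bundle $b$ in turn receives the track returned by $\mathrm{Take}(s_b)$, defined as follows.

> $\mathrm{Take}(a)$: If there is a free track of period $a$, remove it from the free list and return it. Otherwise, fail if $a=g$. If $a>g$, call $\mathrm{Take}(a/p(a))$, split the result into $p(a)$ tracks, return one, and declare the others free.

**Lemma 3.** *If $W\le K/2$, then no call fails, and at most $Kg+Z$ tracks are free at the end.*

#### Step 3: Filling

The free tracks may hold much of the capacity, and their periods need not suit the ordinary bundles. Nevertheless, each can be filled at a cost of about $1/m$ in frequency, whatever its density.

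Let $A=\lceil\sqrt{m/K}\rceil$. Split each free track of period $a<A$ into $\lceil A/a\rceil$ tracks, and list the ordinary bundles by non-increasing $s_b$. Now process the free tracks one at a time. If the current track has period $a$ and the first unplaced bundle has $s_b=\sigma$, split the track into $\lceil\sigma/a\rceil$ parts and give one part to each of the next bundles on the list. Stop when the tracks or the bundles run out.

Let $q_b\ge s_b$ be the period of the track given to $b$, with $q_b=\infty$ if it receives none. For premium bundles, $q_b=s_b$.

**Lemma 4.** *If $W\le K/2$, then*

$$
\sum_b\Big(\frac1{s_b}-\frac1{q_b}\Big)\le\frac{Z+3Kg}{m}+4\sqrt{\frac Km}.
$$

**Algorithm 1 (Rounding, Scheduling and Filling).** *Input:* an $m$-slow instance and an $(\epsilon,g)$-grid with $W\le K/2$.

1. Compute targets by Lemma 1.
2. Round the targets and form bundles by Step 1.
3. Place the premium bundles by Step 2.
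4. Place the ordinary bundles by Step 3.
5. Divide each bundle's track among its arms by Lemma 2(i).

**Proposition 1.** *Algorithm 1 returns a $K$-PPP with long-run reward at least*

$$
\Big(1-\epsilon-\frac{2Z}{Km}-\frac{6g}m-\frac8{\sqrt{Km}}\Big)\mathrm{UB}.
$$

### 4.3. Choosing the Grid

A grid needs about $1/\epsilon$ points. If they have only small prime factors, then $Z$ is not much larger than $1/\epsilon$, and Proposition 1 is balanced near $\epsilon=(Km)^{-1/2}$. An integer is *$y$-smooth* if all its prime factors are at most $y$. We use two known facts.

**Lemma 5.** *(a) (Heath-Brown 2018, Theorem 1.) Fix $\eta>0$, and let $a_1<a_2<\cdots$ be the $x^\eta$-smooth positive integers. Then*

$$
\sum_{\substack{a_n\le x\\ a_{n+1}-a_n\ge x^{1/3+\eta}}}(a_{n+1}-a_n)^2=O_\eta(x^{1+\eta}).
$$

*(b) (Friedlander and Lagarias 1987.) There is a constant $c_0$ such that, for every $x\ge1$, the interval $[x,x+c_0x^{2/5}]$ contains a $c_0x^{2/5}$-smooth integer.*

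Much more is expected to be true (see Granville 2008).

**Conjecture 1.** *For every $\eta>0$ and all sufficiently large $x$, the interval $[x,x+x^\eta]$ contains an $x^\eta$-smooth integer.*

**Lemma 6.** *Fix $0<\eta<1/10$ and let $m$ be large in terms of $\eta$. For any $K\ge1$, put*

$$
\epsilon=m^{3\eta}\max\{(Km)^{-1/2},\,m^{-3/5}\},\qquad g=\lceil m^{2\eta}\rceil.
$$

*An $(\epsilon,g)$-grid with $W\le K/2$ and $Z\le\epsilon Km$ exists and can be found in time polynomial in $m$. Under Conjecture 1, the same holds with $m^{-3/5}$ replaced by $m^{-1}$.*

### 4.4. Main Results

**Theorem 1.** *For every $\eta>0$ there are a constant $C_\eta$ and a deterministic algorithm, running in time polynomial in $N,K,m,d^{\max}$, that returns on every $m$-slow instance a $K$-PPP with long-run reward at least $(1-\delta)\mathrm{UB}$, where*

$$
\delta=\min\Big\{1,\ C_\eta m^\eta\max\{(Km)^{-1/2},\,m^{-3/5}\}\Big\}.
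$$

*Its expected reward over $T$ steps is at least $(1-\delta)\mathrm{UB}\cdot T-2N$. Under Conjecture 1, $m^{-3/5}$ can be replaced by $m^{-1}$.*

In particular, purely periodic policies are asymptotically optimal under slow recovery even for $K=1$. The ratio does not depend on $N$, on $d^{\max}$, or on how unequal the rewards are.

Algorithm 1 loses about $1/m$ of a slot for each distinct period that it schedules exactly. The next lemma shows that this cost is inherent: up to a subpolynomial factor, the idle time forced by unrepeated long periods adds up.

**Lemma 7.** *For every $\eta>0$ there is $c>0$ with the following property. Let $D\ge\max\{K,2\}$. Suppose that, in a $K$-PPP, some $u\ge1$ arms have pairwise distinct periods in $[D,2D)$, and at most $u/3$ other arms have a finite period of at least $D$. Then the idle rate is at least $c\,u/D^{1+\eta}$.*

**Theorem 2.** *For every $\eta>0$ there is $c_\eta>0$ such that, for all sufficiently large $m$,*

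$$
\Delta(K,m)\ge c_\eta m^{-\eta}(Km)^{-1/2}\qquad\text{for }1\le K\le m.
$$

*For large $m$ and $K\ge m$, we have $\Delta(K,m)=\Omega\big(1/(m'\ln m')\big)$, where $m'=\max\{m,\lceil\sqrt K\rceil\}$.*

The second statement adapts the prime-period construction of Simchi-Levi et al. (2021). Their Theorem 1 gives $\Delta(K,m)=O(K^{-1/2})$ for every $m$. Combining the three theorems gives the following picture.

**Corollary 1.** *As $m\to\infty$, the price of pure periodicity is as follows, up to a factor $(Km)^{o(1)}$. All lower bounds are unconditional.*

| Number of slots | $\Delta(K,m)$ | Upper bound |
|---|---|---|
| $K\le m^{1/5}$ | $(Km)^{-1/2}$ | Theorem 1, unconditional |
| $m^{1/5}<K\le m$ | $(Km)^{-1/2}$ | Theorem 1, under Conjecture 1 |
| $m<K<m^2$ | $m^{-1}$ | Theorem 1, under Conjecture 1 |
| $K\ge m^2$ | $K^{-1/2}$ | Simchi-Levi et al. (2021), unconditional |

We make two remarks. First, the known rate $K^{-1/2}$ is the last of three regimes. Under the conjecture it is preceded by a plateau, on which extra slots do not improve the exponent. Second, for $K=1$ the lower bound permits a rounding error of about $\sqrt m$. This is also the interval length at which $m^\eta$-smooth numbers are known to exist for every fixed $\eta>0$ (Matomäki and Radziwiłł 2016), which explains why the exponent can be determined unconditionally.

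## 5. The Online Learning Problem

Now suppose the $R_i$ are unknown. The learner knows $T\ge2$ and a value $m$ for which the instance is $m$-slow, and observes the reward of each pull.

### 5.1. Design Framework

We follow the phased upper-confidence design of Simchi-Levi et al. (2021). Because Step 3 moves arms off the grid, we record each sample under the period actually used, and transfer confidence bounds to shorter periods by monotonicity.

**Algorithm 2 (Online Periodic Learning).** Divide the horizon into phases of length $\phi=\lceil\sqrt T\rceil$. In each phase:

1. Let $n_i(q)$ and $\bar R_i(q)$ be the number and mean of the recorded samples of arm $i$ at gap $q$. Set $U_i(q)=\min\{1,\bar R_i(q)+\sqrt{2\ln(NT)/n_i(q)}\}$, or $U_i(q)=1$ if $n_i(q)=0$.
2. Set $\hat R_i(d)=0$ for $d<m$, and $\hat R_i(d)=\min_{q\ge d}U_i(q)$ for $d\ge m$.
3. Run the $K$-PPP that Theorem 1 returns for $\hat R$. Record every pull except each arm's first in the phase.

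### 5.2. Theoretical Guarantee

**Theorem 3.** *With $\delta$ as in Theorem 1, the expected reward of Algorithm 2 is at least*

$$
(1-\delta)\,\mathrm{UB}\cdot T-O\big(N\sqrt T\ln(NT)\big).
$$

## 6. Conclusion

Slow recovery makes pure periodicity cheap. With $K\le m^{1/5}$ slots and rests of at least $m$ steps, the worst-case loss is $(Km)^{-1/2+o(1)}$, and a policy attaining this rate can be computed and learned. The results are asymptotic, and we have not tried to make the constants practical.

Three questions remain. The upper bound is not sharp unconditionally for $m^{1/5}<K<m^2$. The factor hidden in the $o(1)$ is unknown even for $K=1$. Finally, our hard instances use threshold rewards, so concave recovery may admit a better exponent.

## References

Bar-Noy A, Nisgav A, Patt-Shamir B (2002) Nearly optimal perfectly periodic schedules. *Distributed Computing* 15.

Basu S, Sen R, Sanghavi S, Shakkottai S (2019) Blocking bandits. *NeurIPS*. arXiv:1907.11975.

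Bourgain J (1989) On $\Lambda(p)$-subsets of squares. *Israel Journal of Mathematics* 67.

Brakerski Z, Nisgav A, Patt-Shamir B (2006) General perfectly periodic scheduling. *Algorithmica* 45.

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1.

Fetik F (2026) Pinwheel density for large minimum periods and Bamboo Garden Trimming. arXiv:2612.50834.

Friedlander JB, Lagarias JC (1987) On the distribution in short intervals of integers having no large prime factor. *Journal of Number Theory* 25.

Gąsieniec L, Jurdziński T, Klasing R, Levcopoulos C, Lingas A, Min J, Radzik T (2024) Perpetual maintenance of machines with different urgency requirements. *Journal of Computer and System Sciences* 139.

Granville A (2008) Smooth numbers: computational number theory and beyond. *Algorithmic Number Theory*, MSRI Publications 44.

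Heath-Brown DR (2018) The differences between consecutive smooth numbers. *Acta Arithmetica* 184. arXiv:1808.02947.

Holte R, Mok A, Rosier L, Tulchinsky I, Varvel D (1989) The pinwheel: a real-time scheduling problem. *HICSS*.

Kleinberg R, Immorlica N (2018) Recharging bandits. *FOCS*.

Matomäki K, Radziwiłł M (2016) Multiplicative functions in short intervals. *Annals of Mathematics* 183.

Newman M (1971) Roots of unity and covering sets. *Mathematische Annalen* 191.

Papadigenopoulos O, Caramanis C, Shakkottai S (2022) Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. *NeurIPS*. arXiv:2205.14790.

Sgall J, Shachnai H, Tamir T (2009) Periodic scheduling with obligatory vacations. *Theoretical Computer Science* 410.

Simchi-Levi D, Zheng Z, Zhu F (2021) Offline planning and online learning under recovering rewards. arXiv:2106.14813.

# Proofs of Statements

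## EC.1. The Upper Bound

**Proof of Lemma 1.** Let $D=\max\{m,d^{\max}\}$, and take an optimal solution of (1) supported on $d\ge m$. For each $d>D$, add $Dz_{i,d}/d$ to $z_{i,D}$ and set $z_{i,d}$ to zero. This preserves feasibility and the objective. So (1) restricted to $m\le d\le D$ still has value $\mathrm{UB}$.

Compute an optimal vertex $z$ of the restricted program. Its feasible region is a product of simplices cut by one half-space, so $z$ lies on a face of that product of dimension at most one. Hence, for all arms but at most one, $(z_{i,d})_d$ is zero or a unit vector.

Let $\mathcal I$ be the set of arms whose vector is nonzero, and let $d_i^*$ maximize $R_i(d)/d$ over its support. Replacing the exceptional vector by the unit vector at $d_i^*$ does not lower the objective, and raises the total frequency by at most $1/m$. ∎

**Proof of Lemma 2.** For each $s\in S$, list the arms with $s_i=s$ by non-decreasing $\ell_i$. Add them to a bundle until the sum of $2^{-\ell_i}$ reaches $1$, and then open a new bundle. Each partial sum is a multiple of the next term, so the sum never jumps over $1$. Thus at most one bundle per $s$ has sum below $1$. It follows that

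$$
\sum_b\frac1{s_b}\le\sum_{i\in\mathcal I}\frac1{2^{\ell_i}s_i}+\frac{|S|}m,\qquad V=\sum_{i\in\mathcal I}\frac{R_i(d_i^*)}{2^{\ell_i}s_i}.
$$

Since $d_i^*\le2^{\ell_i}s_i\le(1+\epsilon)d_i^*$, Lemma 1 gives (ii).

For (i), number the successive positions of the track by the integers. In the same order as above, give arm $i$ a class modulo $2^{\ell_i}$ disjoint from the earlier ones. This is possible because the earlier classes have total density below $1$ and are unions of classes modulo $2^{\ell_i}$. Arm $i$ then has period $2^{\ell_i}q\ge d_i^*$. By monotonicity it earns at least $2^{-\ell_i}R_i(d_i^*)/q$ per step. ∎

**Proof of Lemma 3.** Tracks of period $a\in\mathcal A$ are created only when none is free, and one of them is used at once. So at most $p(a)-1$ of them are ever free. The free tracks with periods in $\mathcal A$ therefore number at most $Z$ and have total density at most $W$. This gives the count.

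By the definition of $V$, the sum of $1/s_b$ over premium bundles is at most $K/2$. Just before a premium bundle is served, the assigned tracks thus have density strictly below $K/2$. All tracks together have density $K$, and $W\le K/2$, so some track of period $g$ is free. Serving one bundle consumes at most one such track. ∎

**Proof of Lemma 4.** Write $L$ for the sum to be bounded.

*Case 1: some bundle is unplaced.* Then every track has been completely assigned to bundles, so $\sum_b1/q_b=K$. Lemma 2(ii) gives $L\le(|S|+1)/m\le(Z+1)/m$.

*Case 2: every bundle is placed.* The preliminary splitting in Step 3 creates disjoint tracks with periods in $[A,2A)$, and so creates at most $2AK$ of them. Afterwards all free tracks have period at least $A$. By Lemma 3, the number $F$ of tracks processed is at most $Kg+Z+2AK$.

Let $a_f$ and $\sigma_f$ be the values of $a$ and $\sigma$ for the $f$th track, and put $\sigma_{F+1}=m$. Then $3m\ge\sigma_1\ge\dots\ge\sigma_{F+1}$. The parts of track $f$ have a common period $q\in[\sigma_f,\sigma_f+a_f)$. They receive at most $q/a_f$ bundles, each with $s_b\ge\sigma_{f+1}\ge m$. These bundles contribute at most

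$$
\frac q{a_f}\cdot\frac{a_f+\sigma_f-\sigma_{f+1}}{mq}\le\frac1m+\frac{\sigma_f-\sigma_{f+1}}{mA}
$$

to $L$. Summing over $f$ gives

$$
L\le\frac{Kg+Z+2AK}m+\frac2A .
$$

The claim follows from $\sqrt{m/K}\le A\le\sqrt{m/K}+1$ and $g\ge1$. ∎

**Proof of Proposition 1.** The arms receive disjoint tracks, so the output is a $K$-PPP. Only ordinary bundles can have $q_b\ne s_b$, and they have $v_b\le2V/K$. By Lemma 2(i), the reward is at least

$$
\sum_b\frac{v_b}{q_b}\ge V\Big(1-\frac{2L}K\Big).
$$

The proposition is trivial if its bound is not positive. Otherwise it follows from Lemma 4 and $V\ge(1-\epsilon)\mathrm{UB}$. ∎

**Proof of Lemma 5.** Part (a) is quoted. We include the short argument for (b). Put

$$
b=\lceil x^{1/5}\rceil,\qquad u=\lceil\sqrt{x/b}\,\rceil,\qquad v=\lfloor\sqrt{u^2-x/b}\,\rfloor.
$$

Then $u=O(x^{2/5})$, $v<u$, and $v\le\sqrt{2u}=O(x^{1/5})$. The integer $n=b(u-v)(u+v)$ satisfies $0\le n-x\le b(2v+1)=O(x^{2/5})$, and each of its three factors is $O(x^{2/5})$. ∎

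**Proof of Lemma 6.** Put $X=m/g$ and $H=\epsilon X/2$. For large $m$ we have $\epsilon\le1$, $3\le g<m$, and

$$
H\ge\tfrac14m^\eta\max\{\sqrt{m/K},\ m^{2/5}\}. \tag{2}
$$

Consider the cells $[X+kH,X+(k+1)H)$ for $1\le k\le\lceil X/H\rceil$. There are at most $3/\epsilon$ of them, and they lie in $[X,3X]\subset[1,m]$. In each cell choose an integer $n$ whose largest prime factor is as small as possible, and let $S$ be the set of the numbers $gn$. This can be done by factoring the integers up to $m$.

For every $x\in[X,2X)$, some cell lies in $[x,x+2H]\subset[x,(1+\epsilon)x]$. Hence $S$ is an $(\epsilon,g)$-grid. By (2) and Lemma 5(b), every chosen $n$ is $c_0m^{2/5}$-smooth.

Call a cell *good* if its chosen integer is $m^\eta$-smooth, and *bad* otherwise. A bad cell lies in a gap between consecutive $m^\eta$-smooth numbers that starts below $m$ and has length $G\ge H\ge m^{1/3+\eta}$. Such a gap contains at most $G/H\le G^2/H^2$ cells. By Lemma 5(a) with $x=m$, and by (2), the number of bad cells is

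$$
O_\eta(m^{1+\eta}/H^2)=O_\eta(Km^{-\eta}),
$$

which is at most $K$ for large $m$.

*Bounding $W$.* Grid points from good cells, and their ancestors, have the form $a=gn'$ with $n'\le m$ and $p(a)\le m^\eta$. Together they contribute at most $m^\eta(1+\ln m)/g$. For a grid point from a bad cell, the terms

$$
\frac{p(a)-1}a=\frac1{a/p(a)}-\frac1a
$$

telescope along its chain of ancestors to less than $1/g$. Thus $W\le m^{-\eta}(1+\ln m)+K/g\le K/2$.

*Bounding $Z$.* Each chain has at most $\log_2m$ elements of $\mathcal A$, so

$$
Z\le\Big(\frac{3m^\eta}\epsilon+c_0Km^{2/5}\Big)\log_2m\le\epsilon Km\,\big(3m^{-5\eta}+c_0m^{-3\eta}\big)\log_2m\le\epsilon Km.
$$

The middle inequality uses $\epsilon^2Km\ge m^{6\eta}$ and $\epsilon\ge m^{3\eta-3/5}$.

Finally, assume Conjecture 1 and replace $m^{-3/5}$ by $m^{-1}$. Then $H\ge m^\eta/4$, and the conjecture with exponent $\eta/2$ shows that every cell is good. The same estimates hold without the terms for bad cells. ∎

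**Proof of Theorem 1.** We may assume $\eta<1/10$. For large $m$, apply Lemma 6 with $\eta/3$ and run Algorithm 1. Each of $Z/(Km)$, $g/m$ and $(Km)^{-1/2}$ is at most $\epsilon$, so Proposition 1 bounds the loss by $17\epsilon$. For bounded $m$, a large $C_\eta$ makes $\delta=1$.

The algorithm solves one linear program of polynomial size. It performs polynomially many splits, each into polynomially many parts, so its running time is polynomial. Over $T$ steps, an arm of period $d_i$ is pulled at least $T/d_i-2$ times with gap exactly $d_i$, which gives the finite-horizon bound. ∎

## EC.2. The Lower Bound

**Proof of Lemma 7.** Let $U$ be the given set of $u$ arms. Extend the policy periodically to all of $\mathbb Z$, and let $\mathbb E$ denote the average over a common period. Let $Y(t)$ be the number of arms pulled at time $t$, and put $I=K-Y$. Then $0\le I\le K$, and $w=\mathbb E I$ is the idle rate.

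With $\varphi$ denoting Euler's function, define normalized Ramanujan sums and a test function by

$$
\psi_s(t)=\frac1{\varphi(s)}\sum_{\substack{1\le r\le s\\ \gcd(r,s)=1}}e^{2\pi\sqrt{-1}\,rt/s},\qquad \Phi(t)=\sum_{i\in U}\psi_{d_i}(t-t_i).
$$

Each $\psi_s$ is real, with $|\psi_s|\le1$ and $\psi_s(0)=1$. Since $D\ge2$, we have $\mathbb E\Phi=0$.

**Claim 1.** $\mathbb E[I|\Phi|]\ge u/(6D)$.

Let $P$ be a residue class modulo $d$. Shifting $t$ by $d$ preserves $P$ and multiplies the $r$th term of $\psi_s$ by $e^{2\pi\sqrt{-1}\,rd/s}$, which differs from $1$ unless $s\mid d$. Hence $\mathbb E[1_P(t)\psi_s(t-t_0)]$ vanishes unless $s\mid d$. In all cases it has absolute value at most $1/d$.

We now expand $\mathbb E[Y\Phi]$ over the arms.

- An arm of period below $D$ contributes zero.
- An arm $i\in U$ contributes exactly $1/d_i\ge1/(2D)$, because no other period in $U$ divides $d_i$.
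- Any other arm of finite period $d$ contributes at least $-1/D$, because $d$ has at most $d/D$ divisors that are at least $D$.

Therefore

$$
\mathbb E[I|\Phi|]\ge-\mathbb E[I\Phi]=\mathbb E[Y\Phi]\ge\frac u{2D}-\frac u{3D}=\frac u{6D}.
$$

Next, let $\nu(n)$ be the number of divisors of $n$, and put $Q=\max_{n<2D}\nu(n)$.

**Claim 2.** For every integer $k\ge1$, $\ \mathbb E|\Phi|^{k+1}\le(2Q^{k+2})^kQ^2u/D$.

We use the classical identity $\varphi(s)\psi_s(t)=\sum_{b\mid\gcd(s,t)}b\,\mu(s/b)$, where $\mu$ is the Möbius function. We also have $s=\sum_{b\mid s}\varphi(b)\le\nu(s)\varphi(s)$. Together these give

$$
|\Phi(t)|\le G(t):=\frac QD\sum_{i\in U}\sum_{b\mid d_i}b\cdot1\{t\equiv t_i \bmod b\},\qquad \mathbb EG\le\frac{Q^2u}D.
$$

Within a residue class $P$ modulo $q$, a class modulo $b$ has relative density at most $\gcd(b,q)/b$. Since the periods in $U$ are distinct,

$$
\mathbb E[G\mid P]\le\frac{Q^2}D\sum_{n<2D}\gcd(n,q)\le\frac{Q^2}D\sum_{b\mid q}b\cdot\frac{2D}b=2Q^2\nu(q).
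$$

The function $G^j$ is a non-negative combination of indicators of residue classes. Each of their moduli is the least common multiple of $j$ integers below $2D$, and so has at most $Q^j$ divisors. Hence $\mathbb EG^{j+1}\le2Q^{j+2}\,\mathbb EG^j$. Applying this for $j=1,\dots,k$ proves the claim.

By Hölder's inequality and $I^{1+1/k}\le K^{1/k}I$, the two claims give

$$
\Big(\frac u{6D}\Big)^{k+1}\le\big(\mathbb EI^{1+1/k}\big)^k\,\mathbb E|\Phi|^{k+1}\le Kw^k(2Q^{k+2})^k\frac{Q^2u}D.
$$

Taking $k$th roots yields

$$
w\ge\frac{u}{72\,K^{1/k}Q^{k+4}D}.
$$

Choose $k=\lceil2/\eta\rceil$. Then $K^{1/k}\le D^{\eta/2}$, and the divisor bound $\nu(n)=n^{o(1)}$ gives $Q^{k+4}=O_\eta(D^{\eta/2})$. ∎

**Proof of Theorem 2.** Both statements use the following family of instances. Fix $\beta>0$, an integer $h\ge1$, and a set $\mathcal T$ of $M$ integers such that the intervals $[\tau,\tau+h)$, $\tau\in\mathcal T$, are disjoint and lie in $[3m,4m)$. In particular, $M\le m$. There are two types of arms.

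- There are $Km$ *staple* arms, with $R_i(d)=\big(1+\min\{d,2m\}/m\big)\,1\{d\ge m\}$. For these, put $\beta_i=1/m$.
- For each $\tau\in\mathcal T$ there is one *special* arm, with $R_i(d)=(1+\beta\tau)\,1\{d\ge\tau\}$. For these, put $\beta_i=\beta$.

All rewards vanish below $m$, so the instance is $m$-slow. Since $R_i(d)\le1+\beta_id$, the constraints of (1) give

$$
\mathrm{OPT}\le\mathrm{UB}\le B:=K+\sum_i\beta_i=2K+\beta M.
$$

**Claim 1.** $\displaystyle \mathrm{OPT}\ge B-\frac{\beta M}{3m}\Big\lfloor\frac{M-1}K\Big\rfloor$.

Call a special arm *ready* once $\tau$ steps have passed since its last pull. In each step, pull as many ready special arms as possible, and fill the other slots with staples in a fixed cyclic order.

A special arm is pulled at most once in any $3m$ consecutive steps. If a ready arm is passed over for $j$ consecutive steps, then other special arms fill all the slots in those steps. Thus $K\min\{j,3m\}\le M-1$, and so $j\le\lfloor(M-1)/K\rfloor$.

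From one pull of a staple to its next, inclusive, there are $Km+1$ staple pulls, so the gap is at least $m$. Any $2m$ consecutive steps contain at least $2Km-M\ge Km$ staple pulls, so the gap is at most $2m$.

Apart from first pulls, a pull after a gap $d$ therefore earns $1+\beta_id$, less $\beta$ times the waiting time in the case of a special arm. Over $T$ steps there are $KT$ pulls, the gaps of each arm sum to $T-O(m)$, and there are at most $MT/(3m)$ special pulls. Letting $T\to\infty$ proves the claim.

Now fix any $K$-PPP, and set $d_i=\infty$ for every arm whose long-run reward is zero. This preserves feasibility and the reward. Let $w$ be the resulting idle rate. Then

$$
\Lambda:=B-\sum_i\frac{R_i(d_i)}{d_i}=w+\sum_i\lambda_i,\qquad \lambda_i:=\beta_i+\frac{1-R_i(d_i)}{d_i}\ge0, \tag{3}
$$

where $\lambda_i=\beta_i$ if $d_i=\infty$. Call a staple *displaced* if $d_i\ge3m$, and call a special arm *displaced* if $d_i\ge\tau+h$. Direct substitution gives

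$$
\lambda_i\ge\frac1{3m}\ \text{ for a displaced staple},\qquad \lambda_i\ge\frac{\beta h}{4m}\ \text{ for a displaced special arm}. \tag{4}
$$

Let $U$ be the set of special arms that are not displaced. Their periods lie in the disjoint intervals $[\tau,\tau+h)$, so they are distinct.

*Case 1: $K\le m$.* We may assume $\eta<1/4$. Take

$$
h=\lceil m^\eta\sqrt{m/K}\,\rceil,\quad M=\lfloor m/h\rfloor,\quad \mathcal T=\{3m+jh:0\le j<M\},\quad \beta=1/h.
$$

Then $\beta M\le m/h^2\le Km^{-2\eta}$. Hence $B\le3K$, and Claim 1 gives

$$
B-\mathrm{OPT}\le m^{-2\eta}\frac M{3m}. \tag{5}
$$

If at least $M/4$ arms are displaced, then (3) and (4) give $\Lambda\ge M/(16m)$.

Otherwise $|U|>3M/4$. Every arm outside $U$ with period at least $3m$ is displaced, so there are fewer than $|U|/3$ such arms. Lemma 7 applies with $D=3m$, and gives $\Lambda\ge w=\Omega_\eta(m^{-\eta}M/m)$.

In both cases the bound on $\Lambda$ dominates (5) for large $m$. Hence $\mathrm{OPT}-\mathrm{PER}=\Omega_\eta(m^{-\eta}M/m)$. Moreover, $\mathrm{OPT}\le3K$ and

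$$
\frac Mm\ge\frac1{2h}\ge\frac14m^{-\eta}\sqrt{\frac Km}.
$$

It follows that $\Delta(K,m)=\Omega_\eta\big(m^{-2\eta}(Km)^{-1/2}\big)$. Replacing $\eta$ by $\eta/2$ proves the first statement.

*Case 2: $m\le K\le m^2$.* Take $h=1$ and $\beta=K/m$, and let $\mathcal T$ be the set of primes in $[3m,4m)$. The prime number theorem gives $M\sim m/\ln m$. Again $B\le3K$. Since $M\le K$, Claim 1 gives $\mathrm{OPT}=B$.

If $|U|\le M/2$, then (4) gives $\Lambda\ge MK/(8m^2)$.

Suppose instead that $|U|>M/2$. By the Chinese remainder theorem, all arms of $U$ are pulled together on one residue class modulo the product of their periods. A staple that is not displaced has period below $3m$, which is coprime to that product. It is therefore pulled on a fraction $1/d_i$ of this class. Hence these staples have total frequency at most $K-|U|$.

Every other arm has period at least $3m$. If $n$ staples are displaced, we get $w\ge|U|-(M+n)/(3m)$. By (3) and (4),

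$$
\Lambda\ge w+\frac n{3m}\ge\frac M2-\frac M{3m}\ge\frac M6\ge\frac{MK}{6m^2}.
$$

Thus every $K$-PPP has $\Lambda\ge MK/(8m^2)$, and $\Delta(K,m)\ge M/(24m^2)=\Omega(1/(m\ln m))$.

*Case 3: $K>m^2$.* Apply Case 2 with $m'=\lceil\sqrt K\rceil$ in place of $m$. An $m'$-slow instance is also $m$-slow. ∎

## EC.3. The Online Guarantee

**Proof of Theorem 3.** Each $\hat R_i$ is non-decreasing, takes values in $[0,1]$, vanishes below $m$, and is constant from $\max\{m,\phi\}$ on. So Theorem 1 applies to $\hat R$.

Put $\xi=\ln(NT)$. Let $\mathcal G$ be the event that, for all $i$, $q$ and $n$, the mean of the first $n$ recorded samples of arm $i$ at gap $q$, if they exist, is within $\sqrt{2\xi/n}$ of $R_i(q)$. The Azuma–Hoeffding inequality and a union bound give $\Pr(\mathcal G^c)\le2NT^2e^{-4\xi}$. Since $\mathrm{UB}\le N$, this event costs $O(1)$ in expectation. It remains to bound, on $\mathcal G$, the sum of the mean rewards of the pulls.

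On $\mathcal G$ we have $U_i(q)\ge R_i(q)\ge R_i(d)$ for all $q\ge d$, so $\hat R_i(d)\ge R_i(d)$ for $d\ge m$. Because the true instance is $m$-slow, the value of (1) for $\hat R$ is at least $\mathrm{UB}$. We also have

$$
\hat R_i(q)-R_i(q)\le\min\Big\{1,\ 2\sqrt{2\xi/n_i(q)}\Big\}. \tag{6}
$$

In a complete phase, an arm of period $q$ has between $\phi/q-2$ and $\phi/q$ recorded pulls, all at gap $q$. Valued by $\hat R$, the recorded pulls of the phase are therefore worth at least $(1-\delta)\mathrm{UB}\cdot\phi-2N$. The terms $2N$ and the final incomplete phase cost $O(N\sqrt T)$ in total.

Finally, we sum (6) over the recorded pulls. Fix $i$ and $q\le\phi$, and let $n_{i,q}$ be the final number of samples. The phases that begin with fewer than $\phi/q$ samples contain at most $2\phi/q$ samples in all. In any later phase the count at most doubles, so the $j$th sample has error at most $4\sqrt{\xi/j}$. The pair $(i,q)$ thus contributes at most $2\phi/q+8\sqrt{\xi n_{i,q}}$.

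The gaps of one arm are disjoint, so $\sum_qq\,n_{i,q}\le T$. The Cauchy–Schwarz inequality gives

$$
\sum_{q\le\phi}\sqrt{n_{i,q}}\le\sqrt{T(1+\ln\phi)}.
$$

Summing over $q$ and $i$ bounds the total error by $O\big(N\sqrt T\ln(NT)\big)$. ∎
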